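# Sharp Structure-Agnostic Risk for Partial Linear Models under a Shared-Information Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-agnostic lower bounds for the partial linear model hide the same random perturbation in both nuisance functions. We determine how the risk depends on the amount of this coordination. Let the two black-box learners have approximation budgets $a_\mu,a_\pi$ and stochastic budgets $s_\mu,s_\pi$. Suppose that the outcome and treatment mechanisms have Wyner common information at most $n\gamma^2$ under the prior. We show that the largest Bayes absolute error for the coefficient has order
$$
\frac1{\sqrt n}+\bar a_\mu\bar a_\pi+\min\{\bar a_\pi\bar s_\mu+\bar s_\pi^2,\ \bar a_\mu\bar s_\pi+\bar s_\mu^2\},
\qquad \bar a_q=a_q\wedge\gamma,\quad \bar s_q=s_q\wedge\gamma .
$$
This is the minimax formula of Hu and Simchi-Levi (2026) with every budget truncated at $\gamma$. It is attained by a sequential estimator that uses the prior but none of the five budgets. Mutual information behaves differently. With an unknown covariate law and no learners, $K$ nats of common information cost $n^{-1/2}+K/n$, whereas $K$ nats of mutual information cost $K^{1/2-o(1)}/\sqrt n$. The latter lower bound comes from a moment-matching construction on random trees.

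## 1 Introduction

Consider $2n$ independent observations from the partial linear model
$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\quad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, &\quad \mathbb E[\varepsilon_T\mid X]&=0 .
\end{aligned}\tag{1}
$$
Each nuisance $q\in\{\mu,\pi\}$ has a learner with approximation error $a_q$ and stochastic error $s_q$. Double machine learning estimates $\beta$ with error $n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi)$ (Chernozhukov et al., 2018). Gu (2026) and Hu and Simchi-Levi (2026) together show that the optimal error is $n^{-1/2}+B$, where
$$
B=B(a_\mu,s_\mu,a_\pi,s_\pi):=a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.
$$

The four budgets describe the nuisances one at a time, but the lower bound depends on how they are chosen together. Each experiment of Hu and Simchi-Levi draws one function from an exponentially large code and inserts it into both $\mu$ and $\pi$. Whatever assigns treatments and whatever produces outcomes must therefore share a long secret. Bayesian and causal models often assume the opposite, that the two mechanisms are independent. This suggests a quantitative question:

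> *How much information must the two mechanisms share for the structure-agnostic barrier to appear, and what is the optimal risk when they share less?*

We answer it by adding a fifth budget. Let $\mathcal E_\gamma$ be the largest Bayes risk over priors that respect the four learner budgets and have common information at most $n\gamma^2$. We prove, for every $n$, that
$$
\mathcal E_\gamma\asymp \frac1{\sqrt n}+B_\gamma,
\qquad B_\gamma:=B(a_\mu\wedge\gamma,\ s_\mu\wedge\gamma,\ a_\pi\wedge\gamma,\ s_\pi\wedge\gamma).
$$
The case $\gamma=\infty$ gives the known rate. For finite $\gamma$, the risk can be polynomially smaller than what the learners or the information constraint deliver separately. We also show that the formula fails if common information is replaced by mutual information, and we find the correct exponent for mutual information when the covariate law is unknown.

**Notation:** We write $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for mutual information, Kullback–Leibler divergence and total variation distance, with natural logarithms. The law $\nu_d$ is uniform on $[0,1]^d$, and $\|\cdot\|_2$ is the $L_2(\nu_d)$ norm. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

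## 2 Literature Review

**Structure-agnostic estimation.** Balakrishnan et al. (2026) and Jin and Syrgkanis (2025) derive minimax rates from the total prediction errors of the nuisance estimates. Gu (2025) asked for the rate when approximation and stochastic errors are separated. After progress by Gu et al. (2026), this was settled by the upper bound of Gu (2026) and the lower bound of Hu and Simchi-Levi (2026). These two papers are the closest to ours. Neither restricts the dependence between the nuisances.

**Independent mechanisms.** Janzing and Schölkopf (2010) propose independence of mechanisms as a causal principle. Robins and Ritov (1997) and Ritov et al. (2014) show that independent priors can give poor frequentist estimators. Linero (2021) shows in several high-dimensional models that such priors concentrate the selection bias near zero. He also observes, in a Gaussian ridge model, that adjusting for the posterior mean of the treatment regression removes the bias under a correct prior. Exact independence is the elementary endpoint of our problem: integrating out the treatment mechanism leaves a sequential experiment with a known assignment rule. Our subject is the sharp price of dependence.

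**Techniques.** Common information is due to Wyner (1975). Our estimator is the E-estimator of Robins, Mark and Newey (1992), computed from sequential Bayes forecasts in the manner of Dawid (1984). Its analysis uses the chain-rule argument of Yang and Barron (1999) and offset complexities (Liang et al., 2015). Upper bounds of order $\sqrt{I/n}$ are familiar from Russo and Zou (2016). Our mutual-information lower bounds build on the random-sign mixtures of Robins et al. (2009) and on Poisson moment matching as in Wu and Yang (2019).

## 3 Model Setup and the Five-Budget Risk

**The two mechanisms.** We use the normalization of Hu and Simchi-Levi (2026). Let $X\sim\nu_d$, and let $\mathcal T$ be the set of measurable functions bounded by $3$.

- A *treatment mechanism* $\theta_\pi$ consists of $\pi\in\mathcal T$ and a conditional law of $\varepsilon_T$ given $X=x$. This law is supported on $[-3,3]$, has mean zero, and has variance $v(x)\ge1/3$.
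- An *outcome mechanism* $\theta_\mu$ consists of $\beta\in[-3,3]$, $\mu\in\mathcal T$, and a mean-zero conditional law of $\varepsilon_Y$ given $(X,T)$, supported on $[-3,3]$.

A *prior* $\Pi$ is a finitely supported law of $\theta=(\theta_\mu,\theta_\pi)$. No bound below depends on the size of its support. We draw $\theta\sim\Pi$ and then observe $Z_i=(X_i,T_i,Y_i)$, $i\le 2n$, from (1). The Bayes risk is $\inf_{\hat\beta}\mathbb E|\hat\beta-\beta|$, where the estimator may depend on $\Pi$.

**Black-box learner budgets.** For $\mathcal G\subseteq\mathcal T$, let $\partial\mathcal G=\mathcal G-\mathcal G$ and
$$
\mathcal R_n(t;\partial\mathcal G)=\mathbb E\sup_{h\in\partial\mathcal G,\ \|h\|_2\le t}\frac1n\sum_{i=1}^n\xi_ih(X_i),
$$
where the $\xi_i$ are independent uniform signs. A class $\mathcal F\subseteq\mathcal T$ belongs to $\mathcal H_n(a,s)$ if some learner class $\mathcal G\subseteq\mathcal T$ satisfies
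$$
\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_2\le a,
\qquad \mathcal R_n(t;\partial\mathcal G)\le ts\quad\text{for all }t\ge s .
$$
A prior is *admissible* if the possible values of each nuisance $q$ form a class in $\mathcal H_n(a_q,s_q)$. The four budgets lie in $[0,3]$, and we put $\delta_q=a_q+s_q$.

**The shared-information budget.** Wyner's common information is
$$
\mathsf C(\Pi)=\min\{I(U;\theta):\ \theta_\mu\text{ and }\theta_\pi\text{ are independent given }U\},
$$
where $U$ ranges over finite-valued variables. For example, $\mathsf C(\Pi)\le K$ if two parties see a common signal with at most $e^K$ values and then choose the mechanisms using private randomness. One always has $I(\theta_\mu;\theta_\pi)\le\mathsf C(\Pi)$. For $\gamma\in[0,\infty]$, define
$$
\mathcal E_\gamma=\sup_{\Pi\text{ admissible},\ \mathsf C(\Pi)\le n\gamma^2}\ \inf_{\hat\beta}\ \mathbb E|\hat\beta-\beta| .
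$$

## 4 The Sharp Five-Budget Risk

We give a lower bound, a matching upper bound, and the resulting characterization. We then compare common information with mutual information.

**Theorem 1 (Finite-sample lower bound).** *For every $n\ge1$ and all five budgets, $\mathcal E_\gamma\gtrsim n^{-1/2}+B_\gamma$.*

**Interpretation and comparison with the four-budget rate.** Suppose that $\delta_\mu\le\delta_\pi$; the other case is symmetric. There are three regimes.

| Shared information | Order of $B_\gamma$ | Learners that matter |
|---|---|---|
| $\gamma\le\delta_\mu$ | $\gamma^2$ | neither |
| $\delta_\mu\le\gamma\le\delta_\pi$ | $a_\mu\gamma+s_\mu^2$ | the more accurate one |
| $\gamma\ge\delta_\pi$ | $a_\mu\delta_\pi+s_\mu^2\asymp B$ | both |

The two parts of the minimax rate thus need different amounts of coordination. The term $s_\mu^2$ is fully present at $ns_\mu^2$ shared nats, while the approximation term keeps growing until $n\delta_\pi^2$ nats.

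In the middle regime, $B_\gamma$ can be far below $B\wedge\gamma^2$. Take $a_\mu=n^{-2/5}$, $s_\mu=n^{-1/4}$, $a_\pi=1$ and $\gamma=n^{-1/10}$. The learners alone give $n^{-2/5}$, and the information constraint alone gives $n^{-1/5}$. Together they give $n^{-1/2}$.

Theorem 1 follows by rescaling the code experiment of Hu and Simchi-Levi. The main task is to show that no other way of spending the shared information does more harm. Define
$$
\mathcal D_i=\sigma(Z_1,\dots,Z_{i-1},X_i),\qquad p_i=\mathbb E[T_i\mid\mathcal D_i],\qquad \mathbb A[f]=\frac1n\sum_{i=n+1}^{2n}f_i ,
$$
where the conditional expectation is computed under $\Pi$. Let $\hat\beta_\Pi$ be the projection onto $[-3,3]$ of
$$
\frac{\mathbb A[(T-p)Y]}{\mathbb A[(T-p)T]\vee(1/6)} .
$$

**Theorem 2 (Finite-sample upper bound).** *For every admissible prior with $\mathsf C(\Pi)\le n\gamma^2$,*
$$
\mathbb E|\hat\beta_\Pi-\beta|\lesssim n^{-1/2}+\Gamma_\gamma,
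$$
*where*
$$
\Gamma_\gamma=\min\{\gamma^2,\ a_\mu(\gamma\wedge\delta_\pi)+\delta_\mu^2,\ a_\pi(\gamma\wedge\delta_\mu)+\delta_\pi^2\}.
$$

Gu (2026) balances residuals against a learner class by adversarial optimization, with a different program according to which learner is more accurate. Bayes forecast errors are martingale differences, so they are already balanced against every fixed class of small Rademacher complexity. This is why one estimator achieves both orientations without being given either class.

**Corollary 3.** *We have $\Gamma_\gamma\le16B_\gamma$. Consequently, for every $n\ge 1$ and all five budgets,*
$$
\mathcal E_\gamma\asymp n^{-1/2}+B(a_\mu\wedge\gamma,\ s_\mu\wedge\gamma,\ a_\pi\wedge\gamma,\ s_\pi\wedge\gamma).
$$

To compare measures of dependence, we now drop the learner constraints. We also allow an arbitrary covariate law on $[0,1]^d$ and include it in $\theta_\pi$, so that $\theta_\pi$ specifies the law of the regressors $(X,T)$. Let $\mathcal E^{\mathsf C}(K)$ and $\mathcal E^{\mathsf I}(K)$ be the largest Bayes risks subject to $\mathsf C(\Pi)\le K$ and $I(\theta_\mu;\theta_\pi)\le K$, respectively.

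**Theorem 4 (Common versus mutual information).** *Let $1\le K\le n$.*

*(i) $\mathcal E^{\mathsf C}(K)\asymp n^{-1/2}+K/n$.*

*(ii) For every $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$
c_\epsilon K^{-\epsilon}\sqrt{K/n}\ \le\ \mathcal E^{\mathsf I}(K)\ \lesssim\ \sqrt{K/n}.
$$

*(iii) Even with $X\sim\nu_d$, some prior with $I(\theta_\mu;\theta_\pi)\le K$ has Bayes risk $\gtrsim K^{1/4}/\sqrt n+K/n$.*

Root-$n$ estimation therefore tolerates common information of order $\sqrt n$, but only bounded mutual information. Both thresholds are sharp, whether or not the covariate law is known.

## 5 Discussion

Shared information enters the structure-agnostic risk as a cap on each learner budget. Once an error budget exceeds $\gamma$, increasing it further costs nothing. In particular, improving the less accurate learner changes the rate only after its total error falls below $\gamma$.

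These are statements about Bayes risk. The estimator knows the prior, and we do not claim that its forecasts are easy to compute. Some knowledge of the prior is indispensable, because every fixed pair of mechanisms is itself a prior with no shared information.

Two gaps remain, both for mutual information. We have not removed the factor $K^{\epsilon}$ in Theorem 4(ii). Under the uniform design, we have only placed the rate between $K^{1/4}/\sqrt n+K/n$ and $\sqrt{K/n}$.

## Appendix A. Omitted Proofs in Section 4

The lemmas stated here are proved in Appendix B.

All lower bounds use the *binary model* $(\beta,\pi,\mu)$, in which $T,Y\in\{-1,1\}$, $\mathbb E[T\mid X]=\pi(X)$ and $\mathbb E[Y\mid X,T]=\beta T+\mu(X)$. For $t\ne\pm1$, set $\varepsilon_Y=0$. This model satisfies Section 3 whenever $|\pi|,|\mu|\le1/2$ and $|\beta|\le1/4$.

If a prior gives probability $1/2$ to each of $\beta=0$ and $\beta=b>0$, with conditional data laws $\bar P_0$ and $\bar P_b$, then
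$$
\inf_{\hat\beta}\mathbb E|\hat\beta-\beta|\ge\tfrac b2\{1-\mathrm{TV}(\bar P_0,\bar P_b)\}.\tag{2}
$$

**Lemma 5.** *Let $q$ be a nuisance with the smaller $\delta_q$. Put $\lambda=\gamma\wedge(\delta_\mu\vee\delta_\pi)$ and $\Psi=\lambda^2\wedge(a_q\lambda+s_q^2)$. Then $\Psi/4\le B_\gamma\le4\Psi$ and $\Gamma_\gamma\le4\Psi$.*

### Proof of Theorem 1

First take $\pi=\mu=0$ and $\beta\in\{0,b\}$ with $b=1/(4\sqrt n)$. The treatment mechanism is fixed, so $\mathsf C(\Pi)=0$. The $\chi^2$ divergence between the two data laws is $(1+b^2)^{2n}-1<1/4$. Hence (2) gives $\mathcal E_\gamma\gtrsim n^{-1/2}$.

By Lemma 5, it remains to prove $\mathcal E_\gamma\gtrsim\Psi$ when $\Psi\ge2/\sqrt n$. In this case $n\lambda^2\ge2$.

Let $\phi_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $x_1$, and let $\mathcal G(u,M)=\{0,u\phi_1,\dots,u\phi_M\}$. We use two facts from Hu and Simchi-Levi (2026, Appendix A). First, for all $t$,
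$$
\mathcal R_n(t;\partial\mathcal G(u,M))\le4u\sqrt{\log(M+1)/n}.\tag{3}
$$
Second, for $0\le\alpha,r\le1/8$ and $b=\alpha r$, the binary models $P_*=(b,0,0)$ and $P_j=(0,\alpha\phi_j,r\phi_j)$ satisfy
$$
\chi^2\Big(\frac1M\sum_{j=1}^MP_j^{\otimes2n}\,\Big\|\,P_*^{\otimes2n}\Big)=\frac{(1+D)^{2n}-1}{M},
\qquad D=\frac{\alpha^2+r^2-2b^2}{1-b^2}.\tag{4}
$$

Assume $\delta_\mu\le\delta_\pi$; otherwise exchange the roles of $\alpha$ and $r$. Set
$$
\kappa=1/48,\qquad \alpha=\kappa\lambda,\qquad r=\kappa\Psi/\lambda,\qquad M=\lceil4e^{2nD}\rceil .
$$
Then $r\le\alpha\le1/8$ and $D\le\alpha^2+r^2\le2\kappa^2\lambda^2$. Therefore
$$
\log(M+1)\le\log6+4\kappa^2n\lambda^2\le n\lambda^2 .
$$
Let $\Pi$ put mass $1/2$ on $P_*$ and $1/(2M)$ on each $P_j$. Taking $U=\theta$ shows that $\mathsf C(\Pi)\le\log(M+1)\le n\gamma^2$.

We check admissibility. Since $\lambda\le\delta_\pi$, either $a_\pi\ge\lambda/2$ or $s_\pi\ge\lambda/2$. In the first case, use the learner class $\{0\}$. In the second, use $\mathcal G(\alpha,M)$, for which (3) is at most $4\kappa\lambda^2\le s_\pi^2$. Likewise, either $a_\mu\ge\Psi/(2\lambda)$ or $s_\mu^2\ge\Psi/2$. Use $\{0\}$ in the first case. In the second, use $\mathcal G(r,M)$, for which (3) is at most $4\kappa\Psi\le s_\mu^2$.

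By (4), the total variation distance is at most $1/4$. So (2) gives $\mathcal E_\gamma\ge3\kappa^2\Psi/8$. ∎

### Proof of Theorem 2

Choose $U$ attaining $\mathsf C(\Pi)$, with the data independent of $U$ given $\theta$. Write
$$
\pi_i=\pi(X_i),\qquad \mu_i=\mu(X_i),\qquad \ell_i=\mu_i+\beta\pi_i,\qquad y_i=\mathbb E[Y_i\mid\mathcal D_i].
$$
For a sequence $f$, put $\|f\|_*^2=\mathbb E\,\mathbb A[f^2]$. We write $A\approx A'$ if $\mathbb E|A-A'|\lesssim n^{-1/2}$. "Bounded" means bounded by a universal constant.

**Lemma 6 (Orthogonality).** *Let $V$ be a function of $(U,\theta)$, and let $h_i$ be bounded and $\sigma(V,\mathcal D_i)$-measurable. Then*
$$
\mathbb A\big[h_i\{f_i-\mathbb E[f_i\mid V,\mathcal D_i]\}\big]\approx0
$$
*for $f_i=\pi_i$ and for $f_i=\ell_i$. If $V$ determines $\theta_\pi$, this also holds for $f_i=\mu_i$ and for $f_i=\beta$.*

The likelihood of the variables generating $\mathcal D_i$ is a function of $\theta_\pi$ times a function of $\theta_\mu$. Hence the mechanisms remain independent given $(U,\mathcal D_i)$. Let $\tilde p_i,\tilde m_i,\tilde b_i$ be the conditional means of $\pi_i,\mu_i,\beta$ given $(U,\mathcal D_i)$. The conditional mean of $\ell_i$ is then $\tilde y_i=\tilde m_i+\tilde b_i\tilde p_i$.

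Apply Lemma 6 with $V$ constant, $V=(U,\theta_\mu)$ and $V=(U,\theta_\pi)$. For bounded $h_i$ measurable with respect to the indicated $\sigma$-field,
$$
\mathbb A[h(\pi-p)]\approx0,\quad \mathbb A[h(\ell-y)]\approx0\qquad\text{for }\mathcal D_i,\tag{5}
$$
$$
\mathbb A[h(\pi-\tilde p)]\approx0\qquad\text{for }\sigma(U,\theta_\mu,\mathcal D_i),\tag{6}
$$
$$
\mathbb A[h(\mu-\tilde m)]\approx0,\quad \mathbb A[h(\beta-\tilde b)]\approx0\qquad\text{for }\sigma(U,\theta_\pi,\mathcal D_i).\tag{7}
$$

**Step 1: Reduction to one remainder.** We have $\mathbb E[(T_i-p_i)T_i\mid\mathcal D_i]=\operatorname{Var}(T_i\mid\mathcal D_i)\ge1/3$. Chebyshev's inequality for the associated martingale shows that $\mathbb A[(T-p)T]\ge1/6$ except with probability $O(1/n)$. Also,
$$
\mathbb A[(T-p)(Y-\beta T)]=\Delta+\mathbb A[\varepsilon_T\mu+(T-p)\varepsilon_Y],
\qquad \Delta:=\mathbb A[(\pi-p)\mu].
$$
Given $\theta$, the second term on the right averages bounded martingale differences. Thus
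$$
\mathbb E|\hat\beta_\Pi-\beta|\lesssim n^{-1/2}+\mathbb E|\Delta| .
$$

**Step 2: The bound $\gamma^2$.** Let $P_i$ and $\tilde P_i$ be the laws of $(T_i,Y_i)$ given $\mathcal D_i$ and given $(U,\mathcal D_i)$. The chain rule and data processing give
$$
\sum_i\mathbb E\,\mathrm{KL}(\tilde P_i\|P_i)\le I(U;Z_{1:2n})\le I(U;\theta)\le n\gamma^2 .
$$
Consider the regression intercept
$$
m(P)=\mathbb E_PY-\mathbb E_PT\,\frac{\operatorname{Cov}_P(T,Y)}{\operatorname{Var}_P(T)} .
$$
On laws with $|T|\le6$, $|Y|\le24$ and $\operatorname{Var}_P(T)\ge1/3$, it is bounded and Lipschitz in total variation. Conditional independence of the mechanisms gives $\operatorname{Cov}_{\tilde P_i}(T,Y)=\tilde b_i\operatorname{Var}_{\tilde P_i}(T)$, so $m(\tilde P_i)=\tilde m_i$. Put $m_i=m(P_i)$. Pinsker's inequality yields
$$
\|\tilde p-p\|_*+\|\tilde y-y\|_*+\|\tilde m-m\|_*\lesssim\gamma .\tag{8}
$$
Using (5), (6) and (7) in turn,
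$$
\Delta\approx\mathbb A[(\pi-p)(\mu-m)]\approx\mathbb A[(\tilde p-p)(\mu-m)]\approx\mathbb A[(\tilde p-p)(\tilde m-m)] .
$$
By Cauchy–Schwarz and (8), $\mathbb E|\Delta|\lesssim n^{-1/2}+\gamma^2$.

**Step 3: Introducing the learners.** For each possible value of the nuisance $q$, fix $g_q$ in its learner class with $\|q-g_q\|_2\le a_q+n^{-1/2}$. Thus $g_q$ is a function of $\theta_q$ alone. Replace $\mathcal G_q$ by the finite set of these approximants, which does not increase its complexity.

**Lemma 7 (Automatic balance).** *Let $\mathcal G\subseteq\mathcal T$ be finite, with $\mathcal R_n(t;\partial\mathcal G)\le ts$ for $t\ge s$. Let $w_i$ be bounded martingale differences conditionally on all the covariates. For every $\eta>0$,*
$$
\mathbb E\max_{h\in\partial\mathcal G}\big\{|\mathbb A[wh(X)]|-\eta\|h\|_2^2\big\}\le C_\eta(s^2+n^{-1/2}).
$$
*The same bound holds with $\mathbb A[Wh(X)]-\mathbb E[Wh(X)]$ in place of $\mathbb A[wh(X)]$, for i.i.d. pairs $(X_i,W_i)$ with $W_i$ bounded.*

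**Lemma 8 (Pilots).** *There are $\hat g_q\in\mathcal G_q$ and $\hat b\in[-3,3]$, depending only on $Z_{1:n}$, such that*
$$
\mathbb E\|\hat g_q-g_q\|_2^2\lesssim\delta_q^2+n^{-1/2},
\qquad \mathbb E(\hat b-\beta)^2\lesssim\delta_\mu^2+n^{-1/2}.
$$

The pilots appear only in the analysis. Conditional means minimize squared error, so comparison with $\hat g_\pi(X_i)$ and $(\hat g_\mu+\hat b\hat g_\pi)(X_i)$ gives
$$
\|\pi-\tilde p\|_*\le\|\pi-p\|_*\lesssim\delta_\pi+n^{-1/4},
\qquad \|\ell-y\|_*\lesssim\delta_\mu+\delta_\pi+n^{-1/4}.\tag{9}
$$

Future covariates are independent of $\theta$ and of the earlier observations. Hence $T_i-p_i$ and $Y_i-y_i$ satisfy the hypothesis of Lemma 7. The function $h_q=g_q-\hat g_q\in\partial\mathcal G_q$ is determined by $(\theta,Z_{1:n})$. Conditioning on these variables shows that
$$
\mathbb A[(\pi-p)h_\mu]\approx\mathbb A[(T-p)h_\mu],\qquad \mathbb A[(\ell-y)h_\pi]\approx\mathbb A[(Y-y)h_\pi].
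$$
Lemma 7 with $\eta=1$ and Lemma 8 now give
$$
\mathbb E|\mathbb A[(\pi-p)h_\mu]|\lesssim\delta_\mu^2+n^{-1/2},
\qquad \mathbb E|\mathbb A[(\ell-y)h_\pi]|\lesssim\delta_\pi^2+n^{-1/2}.\tag{10}
$$

**Step 4: The outcome orientation.** In $\Delta$, write $\mu=\hat g_\mu+h_\mu+(\mu-g_\mu)$. The first part is controlled by (5) and the second by (10). For the third, (6) gives
$$
\mathbb A[(\pi-p)(\mu-g_\mu)]\approx\mathbb A[(\tilde p-p)(\mu-g_\mu)] .
$$
Apply Cauchy–Schwarz to the left side with (9), or to the right side with (8). Since $a_\mu n^{-1/4}\le\delta_\mu^2+n^{-1/2}$,
$$
\mathbb E|\Delta|\lesssim n^{-1/2}+a_\mu(\gamma\wedge\delta_\pi)+\delta_\mu^2 .
$$

**Step 5: The treatment orientation.** Substitute $\mu=\ell-\beta\pi$ and use (5) repeatedly:
$$
\Delta\approx\mathbb A[(\pi-p)(\ell-y)]-\beta\,\mathbb A[(\pi-p)^2]
\approx\mathbb A[(\pi-\hat g_\pi)(\ell-y)]-\beta\,\mathbb A[(\pi-p)^2].
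$$
By (9) and (10), the last expression differs in $L_1$ from $\mathbb A[(\pi-g_\pi)(\ell-y)]$ by $O(\delta_\pi^2+n^{-1/2})$. Cauchy–Schwarz and (9) bound this remaining term by $O(a_\pi\delta_\mu+\delta_\pi^2+n^{-1/2})$. Alternatively, decompose
$$
\ell-y=(\mu-\tilde m)+(\beta-\tilde b)\pi+\tilde b(\pi-\tilde p)+(\tilde y-y).
$$
The functions $\pi$ and $g_\pi$ are determined by $\theta_\pi$, so (7) removes the first two summands. By (8) and (9), the other two contribute $O(a_\pi\gamma+\delta_\pi^2+n^{-1/2})$. Hence
$$
\mathbb E|\Delta|\lesssim n^{-1/2}+a_\pi(\gamma\wedge\delta_\mu)+\delta_\pi^2 .
$$
Steps 1, 2, 4 and 5 prove the theorem. ∎

### Proof of Corollary 3

Lemma 5 gives $\Gamma_\gamma\le4\Psi\le16B_\gamma$. Combine Theorems 1 and 2. ∎

### Proof of Theorem 4

**Part (i).** Lemma 6, the factorization of the likelihood, and Steps 1 and 2 remain valid when $\theta_\pi$ includes the covariate law. They give the upper bound. The lower bound is Theorem 1 with all learner budgets equal to $3$ and $\gamma^2=K/n$.

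**Part (ii), upper bound.** Take $U=\theta_\pi$ in the notation above. Then (7) gives $\mathbb A[\tilde b]\approx\beta$.

Let $\Pi^0$ be the product of the two marginals of $\Pi$. Let $b_i^0,m_i^0$ be the posterior means of $\beta,\mu_i$ given $\mathcal D_i$, computed under $\Pi^0$. Given $(\theta_\pi,\mathcal D_i,T_i)$, the mean of $Y_i$ is $\tilde b_iT_i+\tilde m_i$ under $\Pi$, and $b_i^0T_i+m_i^0$ under $\Pi^0$. The divergence between the two laws of $(\theta_\pi,Z_{1:2n})$ is at most $\mathrm{KL}(\Pi\|\Pi^0)\le K$. The chain rule and Pinsker's inequality give
$$
\|(\tilde b-b^0)T+\tilde m-m^0\|_*^2\lesssim K/n .
$$
Since $\operatorname{Var}(T_i\mid\theta_\pi,\mathcal D_i)\ge1/3$, it follows that $\|\tilde b-b^0\|_*^2\lesssim K/n$. The estimator $\mathbb A[b^0]$ therefore has risk $O(\sqrt{K/n})$.

**Part (ii), lower bound.** A weak correlation between the nuisances on a cell can imitate a nonzero $\beta$ when the cell contains one observation. The difficulty is that two observations in one cell reveal the difference. The next lemma uses a random design to hide this evidence as well.

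For a finite measure $\omega$ on $[0,1)$, the *Poisson experiment* draws covariates from a Poisson process with intensity $\omega$. It marks each point independently with $(T,Y)$ from the binary model.

**Lemma 9 (One block).** *Fix an integer $J\ge2$. There is a constant $C_J\ge 4$ with the following property. For every integer $L\ge2$ and every $0<b\le1/(C_JL)$, there are finitely supported laws $R,R'$ of triples $(\omega,\pi,\mu)$, with $\omega([0,1))\ge1/L$ and $|\pi|,|\mu|\le1/2$, such that:*

1. *Under $R$, $\mu$ is independent of $(\omega,\pi)$.*
2. *$\mathrm{KL}(R'\|R)\le C_JL^2b^2$.*
3. *The laws $Q'$ and $Q_b$ of the Poisson experiment under $(R',\beta=0)$ and $(R,\beta=b)$ satisfy $\mathrm{KL}(Q'\|Q_b)\le C_JL^{2-J}b^2$.*

Choose $J\ge2$ with $3/(2J)\le\epsilon$. For a small $\kappa$ depending on $J$, set
$$
L=\lceil K^{1/J}\rceil+1,\qquad b=\kappa\sqrt{K/(nL^3)} .
$$
Split the first coordinate into $16nL$ blocks, and keep the other coordinates uniform. Draw $\beta$ uniformly from $\{0,b\}$. On each block, place an independent triple, transported from $[0,1)$ with its mass preserved. Draw the triples from $R'$ if $\beta=0$ and from $R$ if $\beta=b$. The covariate law is the normalized total intensity.

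Mutual information is at most the divergence from any product law. Compare with the law that uses $R$ for both values of $\beta$. Properties 1 and 2 give
$$
I(\theta_\mu;\theta_\pi)\le16C_JnL^3b^2=16C_J\kappa^2K\le K .
$$
By property 3, the two full Poisson experiments have divergence at most $16C_J\kappa^2K/L^J\le16C_J\kappa^2$. For small $\kappa$, their total variation distance is at most $1/4$.

The total intensity is at least $16n$, so fewer than $2n$ points occur with probability at most $1/8$. Otherwise, $2n$ points selected at random without replacement form, given the parameters, an i.i.d. sample from our model. The two fixed-size data laws are therefore within $1/2$ in total variation. By (2), the Bayes risk is at least $b/4\ge c_\epsilon K^{-\epsilon}\sqrt{K/n}$.

**Part (iii).** The term $K/n$ follows from Theorem 1, because $I(\theta_\mu;\theta_\pi)\le\mathsf C(\Pi)$.

For the other term, take $M=\lceil n\sqrt K\rceil$ cells of equal mass and $b=\kappa K^{1/4}/\sqrt n$. On cell $j$, let $\pi=\xi_j/2$ and $\mu=\zeta_j/2$, where $(\xi_j,\zeta_j)$ are independent pairs of unbiased signs. Let $\mathbb E\xi_j\zeta_j=4b$ when $\beta=0$, and $\mathbb E\xi_j\zeta_j=0$ when $\beta=b$. Comparison with independent signs gives $I(\theta_\mu;\theta_\pi)\le16Mb^2\le K$ for small $\kappa$.

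Condition on the covariates. A cell with one observation has law $(1+bty)/4$ under both hypotheses. A cell with $N\ge2$ observations contributes divergence $O(Nb^2)$, as is seen by also revealing its signs. The expected number of observations that share a cell is at most $4n^2/M$. The total divergence is thus $O(n^2b^2/M)=O(\kappa^2)$, and (2) completes the proof. ∎

## Appendix B. Omitted Proofs in Appendix A

### Proof of Lemma 5

By symmetry, take $q=\mu$. Let bars denote truncation at $\gamma$. Then $\bar a_\mu=a_\mu\wedge\lambda$, $\bar s_\mu=s_\mu\wedge\lambda$ and $\lambda\le\bar a_\pi+\bar s_\pi\le2\lambda$. In particular, $\Psi\le\bar a_\mu\lambda+\bar s_\mu^2\le2\Psi$. Now
$$
B_\gamma=\min\{\bar a_\mu(\bar a_\pi+\bar s_\pi)+\bar s_\mu^2,\ \bar a_\pi(\bar a_\mu+\bar s_\mu)+\bar s_\pi^2\}.
$$
The first entry lies in $[\Psi,4\Psi]$. The second is at least $\Psi/2$ if $\bar a_\pi\ge\lambda/2$, and at least $\lambda^2/4\ge\Psi/4$ otherwise. This proves the first claim.

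If $\gamma\le\delta_\mu$, then $\lambda=\gamma$ and $a_\mu\vee s_\mu\ge\gamma/2$, so $\Gamma_\gamma\le\gamma^2\le4\Psi$. If $\gamma>\delta_\mu$, then $\delta_\mu\le\lambda$ and $\Psi=a_\mu\lambda+s_\mu^2$. In that case $\Gamma_\gamma\le a_\mu\lambda+2a_\mu^2+2s_\mu^2\le3\Psi$. ∎

### Proof of Lemma 6

For $f_i=\pi_i,\ \ell_i,\ \beta,\ \mu_i$, respectively, take
$$
W_i=T_i,\qquad Y_i,\qquad \frac{Y_i(T_i-\pi_i)}{v(X_i)},\qquad Y_i-\pi_i\frac{Y_i(T_i-\pi_i)}{v(X_i)} .
$$
In each case, $W_i$ is a bounded function of $(V,Z_i)$, and $\mathbb E[W_i\mid V,\theta,\mathcal D_i]=f_i$. Therefore
$$
f_i-\mathbb E[f_i\mid V,\mathcal D_i]=\{W_i-\mathbb E[W_i\mid V,\mathcal D_i]\}-\{W_i-\mathbb E[W_i\mid V,\theta,\mathcal D_i]\}.
$$
After multiplication by $h_i$, each expression in braces is a bounded martingale difference in its own filtration. Each average has second moment $O(1/n)$. ∎

### Proof of Lemma 7

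Since $\partial\mathcal G$ is symmetric, we may drop the absolute values.

First let $w_i=\xi_i$ be independent uniform signs. Put $t_k=2^k(s+n^{-1/4})$ and $S_k=\max_{\|h\|_2\le t_k}\mathbb A[\xi h(X)]\ge0$. Then $\mathbb ES_k\le2^kt_0^2$, and the Efron–Stein inequality gives $\operatorname{Var}(S_k)\lesssim1/n$. The maximum in the lemma is at most
$$
S_0+\sum_{k\ge1}(S_k-\eta t_{k-1}^2)_+ .
$$
The term $S_0$ and the terms with $2^k<8/\eta$ have total expectation at most $C_\eta t_0^2$. For the others, $\mathbb ES_k\le\eta t_{k-1}^2/2$. The inequality $(x-u)_+\le x^2/(4u)$ bounds their expectations by $C_\eta4^{-k}/(nt_0^2)$, and these sum to at most $C_\eta n^{-1/2}$.

Next let $w_i$ be martingale differences with $|w_i|\le A$. Given the covariates and $w$, draw independent signs $\xi_i$ with means $w_i/A$. By the martingale property, every nonempty product of distinct $\xi_i$ has mean zero given the covariates. So the signs are jointly uniform and independent of the covariates. Jensen's inequality reduces the claim to the first case, with $\eta/A$ in place of $\eta$.

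Finally, symmetrization bounds the centered version by twice the expression for $w_i=\xi_iW_i$, with $\eta/2$ in place of $\eta$. ∎

### Proof of Lemma 8

Condition on $\theta$, and let $\mathbb P_n$ average over $Z_{1:n}$. Let $(\hat b,\hat g_\mu)$ minimize
$$
L_n(b,g)=\|g\|_2^2+\mathbb P_n[(Y-bT)^2-2(Y-bT)g(X)]
$$
over $[-3,3]\times\mathcal G_\mu$. Its expectation is
$$
L(b,g)=\mathbb E\varepsilon_Y^2+(\beta-b)^2\,\mathbb E\varepsilon_T^2+\|(\beta-b)\pi+\mu-g\|_2^2 .
$$
Put $h=g-g_\mu$. Since $\mathbb E\varepsilon_T^2\ge1/3$ and $|\pi|\le3$, there are universal $c,C>0$ with
$$
L(b,g)-L(\beta,g_\mu)\ge c\{(b-\beta)^2+\|h\|_2^2\}-C\|\mu-g_\mu\|_2^2 .
$$
The empirical version of the left side differs from it by at most
$$
2|(\mathbb P_n-\mathbb E)[Yh]|+6|(\mathbb P_n-\mathbb E)[Th]|+2\sup_{|b'|\le3}|(L_n-L)(b',g_\mu)| .
$$
The last term has expectation $O(n^{-1/2})$, because it involves a quadratic in $b'$ whose coefficients are centered bounded averages. By Lemma 7 with $\eta=c/16$, the first two terms are at most $(c/2)\|h\|_2^2$ plus a variable of mean $O(s_\mu^2+n^{-1/2})$, uniformly in $h$.

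The inequality $L_n(\hat b,\hat g_\mu)\le L_n(\beta,g_\mu)$ now proves both outcome bounds. For $\hat g_\pi$, minimize $\|g\|_2^2-2\mathbb P_n[Tg(X)]$ and repeat the argument without $b$. ∎

### Proof of Lemma 9

In this proof, constants depend only on $J$.

**The reference law.** For $0\le r\le J$, split $[0,1)$ into $L^r$ equal intervals. These form the levels of an $L$-ary tree. A *pattern* is a pair $\tau=(r,S)$, where $S$ is a set of $k$ intervals of level $r$ and $1\le k\le J$. Under the automorphisms of the tree, the orbit of a pattern is determined by $r$, $k$ and the levels of the pairwise least common ancestors. So there are $O(1)$ orbits.

Define $R$ by the following independent choices.

- Choose an orbit with probability proportional to $L^{-r}$, and then a uniform pattern $\tau=(r,S)$ in it. Write $\rho(\tau)$ for its probability. Each orbit of level $r$ has probability $\asymp L^{-r}$.
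- For each $u\in S$, draw $w_u$ uniformly from $\{1,\dots,J+1\}$ and a uniform sign $\xi_u$. Spread mass $w_u/L$ uniformly on $u$, and set $\pi=\xi_u/2$ there. Both $\omega$ and $\pi$ vanish elsewhere.
- Choose $r_\mu$ uniformly from $\{0,\dots,J\}$. On every interval $u$ of level $r_\mu$, set $\mu=\zeta_u/2$ for an independent uniform sign $\zeta_u$.

Property 1 holds by construction. Let $Q_\beta$ be the law of the Poisson experiment under $R$ with coefficient $\beta$, and let $N$ be its number of points.

**Observed patterns.** Call a configuration *bad* if $N>J$ or if two points share an interval of level $J$. Every other nonempty configuration has an *observed pattern* $(r,S)$: here $r$ is the first level that separates all the points, and $S$ is the set of occupied intervals at that level. Let $\rho^*(\tau)$ be the probability of observing $\tau$. It is constant on orbits and does not depend on $\beta$.

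Given the parameters, $N=k$ has probability $O(L^{-k})$ for $k\le J$. If the chosen pattern has level $r$, two given points share an interval of level $j$ with probability at most $L^{-(j-r)_+}$. Averaging over $r$ gives
$$
\mathbb P(N=k,\text{ two points share an interval of level }j)\lesssim L^{-k-j}.
$$
Observing a pattern of level $r\ge1$ requires a collision at level $r-1$. Comparing orbit probabilities, and using the Poisson tail for $N>J$, we obtain
$$
\rho^*(\tau)\lesssim L^{1-|S|}\rho(\tau),
\qquad \mathbb E[9^N\mathbf 1_{\rm bad}]\lesssim L^{-J}.\tag{11}
$$
The first bound also holds for $r=0$, where $|S|=1$.

The law $R$ is invariant under automorphisms acting separately below each $u\in S$. Moreover, its densities and regression functions are constant on intervals of level $J$. Hence, given the observed pattern $\tau=(r,S)$, the locations are independent and uniform on the intervals of $S$, and they are independent of the marks. Let $g_{\beta,\tau}$ be the conditional mass function of the marks $(T_u,Y_u)_{u\in S}$. Coupling the outcomes gives $\|g_{b,\tau}-g_{0,\tau}\|_1\lesssim b$.

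**The tilted law.** We invert two linear maps. First, by invertibility of the Vandermonde matrix, there is a function $f$ on $\{1,\dots,J+1\}$, with $|f|\lesssim1$, such that
$$
\mathbb E\Big[f(w)\,e^{-w/L}\frac{(w/L)^j}{j!}\Big]=\frac1L\mathbf 1\{j=1\},\qquad 0\le j\le J.\tag{12}
$$

Second, suppose that $\beta=0$, that $r_\mu=r$, and that each $u\in S$ contains one point. The marks are then the signs $(\xi_u,\zeta_u)_{u\in S}$, each flipped independently with probability $1/4$. This channel has an inverse of norm $O(1)$. So whenever $\rho^*(\tau)>0$, there is a function $h_\tau$ of these signs, with $|h_\tau|\lesssim b$, such that
$$
\mathbb E\big[h_\tau(\xi,\zeta)\,\mathbb P(\text{marks}=\cdot\mid\xi,\zeta)\big]=g_{b,\tau}-g_{0,\tau}.\tag{13}
$$
Summing over the marks gives $\mathbb Eh_\tau=0$. Set $h_\tau=0$ when $\rho^*(\tau)=0$.

Now reweight the choices defining $R$ by $1+\Lambda$, where $\tau=(r,S)$ is the chosen pattern and
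$$
\Lambda=(J+1)\,\mathbf 1\{r_\mu=r\}\;L^{|S|}\,\frac{\rho^*(\tau)}{\rho(\tau)}\;h_\tau(\xi,\zeta)\prod_{u\in S}f(w_u).
$$
We have $\mathbb E\Lambda=0$, and (11) gives $|\Lambda|\lesssim Lb$. For $C_J$ large enough, the reweighting defines a probability law $R'$. It satisfies $\mathrm{KL}(R'\|R)\le\mathbb E\Lambda^2\lesssim L^2b^2$, which is property 2.

**Comparing the experiments.** Restrict the signed measure $Q'-Q_0$ to configurations with $N\le J$. By (12), a chosen pattern $\tau$ contributes only configurations with exactly one point in each $u\in S$. By (13), its contribution is
$$
\rho^*(\tau)\times(\text{uniform law of the locations})\times(g_{b,\tau}-g_{0,\tau}).
$$
This is exactly the restriction of $Q_b-Q_0$ to the event that $\tau$ is observed. The empty configuration has the same mass under all three laws. Thus $Q'=Q_b$ outside the bad set.

On the bad set we use crude bounds. We have $|dQ'/dQ_0-1|\le\sup|\Lambda|\lesssim Lb$. Also, $dQ_0/dQ_b$ lies between $(1-4b)^N$ and $(1+4b)^N$, with $b\le1/4$. Therefore $|dQ'/dQ_b-1|\lesssim Lb\,3^N$. By (11),
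$$
\mathrm{KL}(Q'\|Q_b)\le\chi^2(Q'\|Q_b)\lesssim L^2b^2\,\mathbb E[9^N\mathbf 1_{\rm bad}]\lesssim L^{2-J}b^2 .
$$
This is property 3. ∎
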